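# The Patient Limit of Strategy Logic With Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Strategy Logic with discounting, the value of a specification depends on how quickly the agents discount the future. We ask what happens to this value when the agents become patient. The discounting functions are obtained by sampling fixed continuous curves, and the sampling period tends to 0. With a single discount factor, this is the limit $\lambda\to1$. We prove that, under perfect recall, the value of every sentence on every finite concurrent game structure converges, though not always to the undiscounted value.

For exponential curves with rational rates, we determine exactly which numbers in $[0,1]$ are limits. For the full logic, they are the reals that can be approximated to $n$ digits in elementary time. For one agent optimizing a discounted LTL goal, they are the reals that can be so approximated in nondeterministic space $O(n)$, which include $1/e$ and $\pi/4$. For these curves the limit is computable to any precision, but whether it is at least $1/2$ is undecidable.

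## 1 Introduction

This paper studies discounted specifications for agents who are no longer in a hurry. Strategy Logic (SL) [Chatterjee et al., 2010; Mogavero et al., 2014] describes multi-agent systems by quantifying over strategies. Mittelmann, Murano and Perrussel [2023] combined it with the discounted until of Almagor et al. [2014]. In the resulting logic, $\mathrm{SL}^{disc}[\mathcal D]$, a formula has a value in $[0,1]$, and each agent may discount time in her own way.

Consider two agents negotiating a sale. Their impatience is measured in days, whereas one step of the model is the time needed to send a message. As messages become faster, the discount per step vanishes. We would like the value of a specification to settle, so that it describes the negotiation and not the choice of time step.

Game Theory offers both positive and negative precedents. The discounted value of a finite zero-sum stochastic game converges, and for rational data the limit is algebraic [Bewley and Kohlberg, 1976]. In slightly richer models it can oscillate forever [Vigeral, 2013; Ziliotto, 2016]. Formulas of $\mathrm{SL}^{disc}[\mathcal D]$ can alternate quantifiers, detect the parity of a waiting time, and reward haste and delay together. So we ask: *do their values converge, and to which numbers?*

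**Contribution.** We work with finite deterministic game structures and perfect recall. Exponential and hyperbolic curves always have rational rates.

1. For arbitrary continuous discount curves, every sentence has a patient limit (Theorem 1). Continuity cannot be dropped.
2. With exponential curves, the limits for one agent optimizing a discounted LTL goal are exactly the reals in $[0,1]$ computable in nondeterministic linear space (Theorem 2).
3. With exponential and hyperbolic curves, the limits of arbitrary sentences are exactly the elementary reals in $[0,1]$ (Theorem 3).
4. For the same curves, comparing the limit with a rational threshold is $\Pi^0_1$-complete (Theorem 4).

All the constructions in items 2–4 use a single discount factor.

**Outline.** Section 2 reviews related work and Section 3 gives the definitions. Section 4 contains examples. Section 5 proves convergence, and Section 6 characterizes the limits. Section 7 concludes. One construction is deferred to Appendix A.

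## 2 Related Work

The closest works are those of Almagor et al. [2014] and Mittelmann et al. [2023], which study model checking for fixed discounting functions. Nakagawa and Hasuo [2015] compute near-optimal paths for discounted LTL, also for fixed functions. These papers cut off the future at a horizon determined by the discount, and this horizon grows without bound in our limit. To our knowledge, the limit has not been studied for either logic. For the discounted $\mu$-calculus, de Alfaro et al. [2003] recover the undiscounted semantics by letting discount factors tend to 1 in a suitable order. The behavior here is different.

Shrinking the period is a classical device in bargaining [Binmore et al., 1986]. Convergence proofs for stochastic games often rest on semialgebraic or o-minimal geometry [Bewley and Kohlberg, 1976; Bolte et al., 2015]. Ours uses tree automata. Cutting time into marked blocks is an idea from prompt logics [Kupferman et al., 2009; Fijalkow et al., 2018]. Treating finitely many satisfaction values one threshold at a time follows Bouyer et al. [2019].

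Our constructions borrow three tools: the coding of stacks by reals with gaps [Siegelmann and Sontag, 1995], the nested counters of Stockmeyer [1974], and the simulation of propositional quantifiers by strategies [Mogavero et al., 2014]. Links between vanishing noise, bounded space and $\Pi^0_1$ are known for dynamical systems [Asarin and Bouajjani, 2001; Blanc and Bournez, 2024]. In spirit, Theorems 2 and 3 resemble the description by computability of the entropies of multidimensional shifts of finite type [Hochman and Meyerovitch, 2010].

## 3 Strategy Logic With Vanishing Discounts

The formulas of $\mathrm{SL}^{disc}[\mathcal D]$ are

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists s\,\varphi\mid(a,s)\varphi\mid \mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf U_d\,\varphi .$$

Here $p$ is a proposition, $s$ a strategy variable, $a$ an agent, and $d:\mathbb N\to[0,1]$ is non-increasing with limit 0. The abbreviations $\top,\bot,\wedge,\to,\mathbf F,\mathbf G,\mathbf F_d$ are as usual.

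A *concurrent game structure* (CGS) has finitely many actions, a finite set $V$ of positions labeled by propositions, and an initial position $v_\iota$. Its transition function maps a position and one action per agent to a position. A *strategy* maps histories to actions. An *assignment* $\chi$ maps agents and variables to strategies.

It is convenient to define until for an arbitrary *kernel*, that is, a family of weights $k(i,j)\in[0,1]$ for $i\le j$.

**Definition 1.** Let $h$ be a history ending at time $i$, and let $\pi$ be the play that extends $h$ according to $\chi$. The value $[\![\varphi]\!](\chi,h)$ is defined by induction.

- A proposition has value 1 if it labels the last position of $h$, and 0 otherwise.
- Negation is $x\mapsto1-x$, and disjunction is the maximum.
- $\exists s$ takes the supremum over strategies for $s$, and $(a,s)$ gives $a$ the strategy $\chi(s)$.
- $\mathbf X$ moves to the history $\pi_{\le i+1}$.
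- The until of $\varphi$ and $\psi$ with kernel $k$ has value
$$\sup_{j\ge i}\ \min\Big(k(i,j)\,[\![\psi]\!](\chi,\pi_{\le j}),\ \min_{i\le l<j}k(i,l)\,[\![\varphi]\!](\chi,\pi_{\le l})\Big).$$

The operator $\mathbf U$ has kernel 1, and $\mathbf U_d$ has kernel $d(j-i)$. Sentences are evaluated at the history $v_\iota$.

This differs in two respects from the definition printed by Mittelmann et al. We use a supremum over strategies, because the maximum need not exist [Nakagawa and Hasuo, 2015]. We also keep the history when evaluating subformulas, as is standard under perfect recall.

**Lemma 1.** *Suppose $\varphi$ has $m$ discounted operators. If each of their kernels is changed by at most $\varepsilon$ everywhere, then every value of $\varphi$ changes by at most $m\varepsilon$.*

*Proof.* Use induction on $\varphi$. Suprema, infima and $x\mapsto 1-x$ do not increase uniform errors, and $|kx-k'x'|\le|k-k'|+|x-x'|$ on $[0,1]$. ∎

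**Definition 2.** A *curve* is a continuous non-increasing function $f:[0,\infty)\to[0,1]$ with limit 0. For rational $r>0$, the curve $2^{-rt}$ is *exponential* and the curve $1/(1+rt)$ is *hyperbolic*.

Fix a CGS and a sentence whose discounted operators are indexed by curves. For a *period* $\Delta>0$, let $\mathrm{val}(\Delta)$ be its value when each curve $f$ is read as the discounting function $d(i)=f(i\Delta)$. Its *patient limit* is $\mathrm{val}^*=\lim_{\Delta\to0}\mathrm{val}(\Delta)$.

The curve $2^{-t}$ gives $d(i)=\lambda^i$ with $\lambda=2^{-\Delta}$, so in this case the limit is $\lambda\to1$.

A *path formula* has no strategy quantifiers or bindings, so it is a formula of discounted LTL. A *one-agent sentence* has the form $\exists s\,(a,s)\psi$, where $\psi$ is a path formula and $a$ is the only agent. The CGS is then just a directed graph, and the value is the supremum of $\psi$ over its plays.

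**Definition 3.** A real $\alpha$ is *elementary* if a deterministic machine, on input $1^n$, writes a decimal fraction within $10^{-n}$ of $\alpha$ in time bounded by a tower of exponentials of fixed height.

It is *computable in nondeterministic linear space* if a nondeterministic machine, on input $1^n$, uses space $O(n)$, has an accepting run, and writes such a fraction on every accepting run.

## 4 Patience in Multi-Agent Games

### 4.1 Choosing a Closing Date

A mediator $a$ may wait as long as she likes and then move to an absorbing position labeled $\mathit{deal}$. The seller wants an early date and the buyer a late one. With $f(t)=2^{-t}$ and $g(t)=2^{-2t}$, the best compromise is the value of

$$\exists s\,(a,s)\,(\mathbf F_f\,\mathit{deal}\wedge\neg\mathbf F_g\,\mathit{deal}).$$

Here $\mathrm{val}(\Delta)=\sup_{i\ge1}\min(\lambda^i,1-\lambda^{2i})$, which tends to $(\sqrt5-1)/2$. Without discounting, the sentence is contradictory. So patience does not lead back to Boolean SL.

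### 4.2 Negotiation With a Hard Deadline

Now suppose that the deal can be closed only at positive even times. Let $f(t)=1$ for $t\le1$ and $f(t)=0$ afterwards, and put $N=\lfloor1/\Delta\rfloor$. The goal $\neg\mathbf F_f\,\mathit{deal}\wedge\mathbf X\mathbf F_f\,\mathit{deal}$ asks for a deal at time exactly $N+1$. Its optimal value is 1 for odd $N$ and 0 for even $N$, so it has no limit. This is why curves are required to be continuous.

### 4.3 Approximate Nash Equilibria

Give each agent $a$ a path formula $\psi_a$, and write $\psi_a(\sigma)$ for its value on the outcome of a strategy profile $\sigma$. The infimum of the $\varepsilon$ for which an $\varepsilon$-Nash equilibrium exists is

$$\mathrm{reg}(\Delta)=\inf_\sigma\max_a\sup_{\sigma'_a}\big(\psi_a(\sigma'_a,\sigma_{-a})-\psi_a(\sigma)\big).$$

Corollary 1 shows that this quantity also converges, even when the agents have different curves.

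## 5 Convergence

### 5.1 Arbitrary Sentences

We use monadic second-order logic (MSO) on the full tree $V^*$. Rabin's theorem effectively translates an MSO formula $\Phi(T)$ into a nondeterministic parity tree automaton accepting exactly the $\{0,1\}$-labeled trees that satisfy it. The translation takes elementary time when the number of quantifier alternations is bounded [Rabin, 1969; Thomas, 1997].

Let $T_M$ be the set of nodes whose depth is a multiple of $M$.

**Lemma 2.** *From $\Phi(T)$ one can compute $P\ge1$ such that $\Phi(T_M)$ has the same truth value for all positive multiples $M$ of $P$, and one can compute this truth value. For bounded alternation, this takes elementary time.*

*Proof.* Take an automaton for $\Phi$ with states $Q$ and priorities $\Omega:Q\to\{0,\dots,c\}$. In its acceptance game, Automaton chooses transitions and Pathfinder chooses directions. The tree is accepted iff Automaton can ensure that the highest priority seen infinitely often is even.

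Let $Z=Q\times\{0,\dots,c\}$. For $b\in\{0,1\}$ and $Y\subseteq Z$, let $\mathrm{Pre}_b(Y)$ consist of the pairs $(q,e)$ such that some transition from $q$ on letter $b$ satisfies $(q',\max(e,\Omega(q')))\in Y$ for all its successor states $q'$.

Cut the game on $T_M$ into blocks of $M$ rounds. Summarize a block by its last state and the highest priority entered. From state $q$, Automaton can force the summary into $Y$ iff

$$(q,0)\in\mathrm{Pre}_1(\mathrm{Pre}_0^{M-1}(Y)).\tag{1}$$

Define a *summary game* as follows. At $q$, Automaton names a set $Y$ satisfying (1), and Pathfinder picks $(q',e)\in Y$. Priority $e$ is emitted and play continues from $q'$.

Automaton wins the summary game iff she wins the acceptance game. From a winning strategy in the summary game, she forces each named set block by block. From a winning strategy in the acceptance game, she maintains a play consistent with it. She names the set of summaries that the strategy permits for the next block, and extends the play by a block realizing Pathfinder's choice.

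So the truth of $\Phi(T_M)$ depends only on the map $\mathrm{Pre}_0^{M-1}$. This is a power of a self-map of a set of size $K=2^{|Z|}$. From exponent $K-1$ on, these powers have period dividing $K!$. Take $P=K!$ and solve the finite summary game for $M=P$. ∎

**Theorem 1.** *For every CGS and every sentence with arbitrary curves, the patient limit exists. If all curves are exponential or hyperbolic, the limit can be computed to any given precision from the CGS and the sentence, and it is an elementary real.*

*Proof.* Let the sentence have $m$ discounted operators, and fix $\varepsilon>0$.

*A coarse clock.* Choose $\eta>0$ such that every curve $f$ of the sentence satisfies

$$|f(y)-f(\rho x)|\le\varepsilon\quad\text{whenever }|x-y|\le\eta\text{ and }1\le\rho\le1+\eta.\tag{2}$$

This is possible because $f$ is uniformly continuous and tends to 0. Choose $\tilde f:\mathbb N\to\mathbb Q\cap[0,1]$ with finite support and $|\tilde f(n)-f(n\eta)|\le\varepsilon$. Let $c_M$ be the value of the sentence under the kernels

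$$\tilde f\big(\lfloor j/M\rfloor-\lfloor i/M\rfloor\big).$$

Suppose $\eta\le M\Delta\le\eta+\eta^2$. Apply (2) with $x=(j-i)\eta/M$, $y=(\lfloor j/M\rfloor-\lfloor i/M\rfloor)\eta$ and $\rho=M\Delta/\eta$. It shows that the coarse kernel is within $2\varepsilon$ of $f((j-i)\Delta)$. By Lemma 1,

$$|\mathrm{val}(\Delta)-c_M|\le2m\varepsilon.\tag{3}$$

*Translation to MSO.* Under the coarse kernels, each subformula takes values in a finite set of rationals that does not depend on $M$. This follows by induction, since each $\tilde f$ has finite range. In particular, all suprema are attained.

Identify $w\in V^*$ with the sequence $v_\iota w$, and code a strategy by one set of nodes per action. For every subformula and rational $c$, the statement "the value at $(\chi,h)$ is at least $c$" is expressed by an MSO formula with a parameter $T$. The formula does not depend on $M$ and is correct when $T=T_M$.

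Indeed, strategy quantifiers become set quantifiers and bindings become substitutions. The outcome of $\chi$ from $h$ is MSO-definable. Negations and products are handled by listing the possible values. Finally, $\lfloor j/M\rfloor-\lfloor i/M\rfloor$ is the number of nodes of $T_M$ on the outcome at depths in $(i,j]$, and it has to be counted only up to the end of the support of $\tilde f$.

*Conclusion.* Apply Lemma 2 to the formulas for the finitely many possible values of the sentence, and multiply the resulting periods. We obtain $P$ with $c_M=c_P$ for all positive multiples $M$ of $P$. If $\Delta\le\eta^2/P$, one such multiple satisfies $\eta\le M\Delta\le\eta+\eta^2$. By (3), $|\mathrm{val}(\Delta)-c_P|\le2m\varepsilon$ for all these $\Delta$. Since $\varepsilon$ was arbitrary, the limit exists. It lies within $2m\varepsilon$ of $c_P$.

An exponential or hyperbolic curve of rate $r$ satisfies $|f'(t)|\le r$, $t|f'(t)|\le1$ and $f(t)\le1/(rt)$. Hence $\eta=\varepsilon/(r+1)$ works for the largest rate $r$, the supports have size $O(\varepsilon^{-2})$, and every step is effective. For a fixed CGS and sentence, the MSO formulas have size elementary in $1/\varepsilon$. Their alternation is bounded, because counting up to a given number needs only a Boolean combination of existential formulas. So $c_P$ is computed in time elementary in $1/\varepsilon$. ∎

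**Corollary 1.** *For every CGS and all goals with arbitrary curves, $\mathrm{reg}(\Delta)$ converges as $\Delta\to0$.*

*Proof.* A uniform change of $\varepsilon$ in the goals changes $\mathrm{reg}$ by at most $2\varepsilon$. Under coarse kernels, the differences $\psi_a(\sigma'_a,\sigma_{-a})-\psi_a(\sigma)$ range over a finite set independent of $M$, so thresholds on $\mathrm{reg}$ are MSO-definable. The proof of Theorem 1 applies. ∎

### 5.2 One Agent

For one agent, the error is linear in the period.

**Proposition 1.** *For a one-agent sentence with Lipschitz curves, $|\mathrm{val}(\Delta)-\mathrm{val}^*|=O(\Delta)$.*

*Proof.* Unfolding Definition 1 writes the value of the path formula as an expression with nested suprema and infima over times. Its atoms depend only on the positions at those times, their order, and the kernels. Let $q\ge3$ bound the nesting depth.

Call two words over $V$ *equivalent* if they satisfy the same first-order sentences of quantifier rank $q$. There are finitely many classes, and each is regular [Thomas, 1997]. The set of lengths in each class is therefore ultimately periodic. So there is $P$ such that, for every $N\ge1$, a class contains a word of length $P$ iff it contains one of length $NP$.

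Fix $\Delta$ and $N$, and put $k_M(i,j)=f\big(P\Delta(\lfloor j/M\rfloor-\lfloor i/M\rfloor)\big)$ for each curve $f$. Cut a play into blocks of length $P$, and replace each block by an equivalent word of length $NP$. The result is a play, because equivalence preserves the first letter, the last letter and the set of two-letter factors.

By the Ehrenfeucht–Fraïssé theorem, Duplicator wins the $q$-round game on each pair of blocks. Hence she wins it on the two plays while always answering in the block with the same number. The kernels depend only on block numbers. By induction on the expression, the first play under $k_P$ and the second under $k_{NP}$ have the same value. The replacement also works in the other direction, so the two suprema over plays are equal.

Let $\Lambda$ be a common Lipschitz constant. The kernels $k_P$ and $k_{NP}$ are within $\Lambda P\Delta$ of the true kernels for periods $\Delta$ and $\Delta/N$, respectively. Lemma 1 gives $|\mathrm{val}(\Delta)-\mathrm{val}(\Delta/N)|\le2m\Lambda P\Delta$. Let $N\to\infty$. ∎

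**Proposition 2.** *The patient limit of a one-agent sentence with exponential curves is computable in nondeterministic linear space.*

*Proof.* Let $\psi$ be the path formula and put $\Delta=10^{-n}$. By Proposition 1, it suffices to find $\mathrm{val}(\Delta)$ up to $O(10^{-n})$.

Let $\gamma=10^{-2n}$ and $\Gamma=\{0,\gamma,2\gamma,\dots,1\}$. For each factor $\mu=2^{-r\Delta}$ in $\psi$, compute $\tilde\mu\in\Gamma$ within $\gamma$ of $\mu$. Let $\rho_\mu(x)$ be $\tilde\mu x$ rounded down to $\Gamma$. This map is non-decreasing and is within $2\gamma$ of $x\mapsto\mu x$.

An *annotation* of a play gives each subformula $\theta$ a number $x_i(\theta)\in\Gamma$ at each time $i$. It must obey the exact rules for propositions, $\neg$, $\vee$ and $\mathbf X$. For an until $\theta$ with arguments $\theta_1,\theta_2$, it must obey

$$x_i(\theta)=\max\big(x_i(\theta_2),\min(x_i(\theta_1),\rho(x_{i+1}(\theta)))\big).\tag{4}$$

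For a discounted until, $\rho=\rho_\mu$. For an ordinary until, $\rho$ is the identity, and we also require $x_i(\theta)=x_i(\theta_2)$ infinitely often.

For an ordinary until, these conditions have exactly one solution, the until of the two argument sequences. That sequence is the least solution of (4). It equals $x_i(\theta_2)$ at the infinitely many times when $x_i(\theta_2)$ is never exceeded later. Any other admissible solution meets the least one infinitely often, so (4) makes them equal.

For a discounted until, a solution exists by the Knaster–Tarski theorem. The true values satisfy (4) with $\rho(x)=\mu x$. If the arguments have uniform error $e$, the uniform error $e'$ of any solution satisfies $e'\le\max(e,\mu e'+2\gamma)$. Hence $e'\le\max(e,2\gamma/(1-\mu))$.

Thus every play has an annotation, and every annotation is accurate up to $O(10^{-n})$. Whether some annotated play has $x_0(\psi)\ge c$ is a generalized Büchi nonemptiness question on a graph with $O(n)$-bit vertices. It is in nondeterministic linear space, which is closed under complement [Immerman, 1988; Szelepcsényi, 1988]. So a machine can guess the largest such $c\in\Gamma$ and verify its guess. ∎

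## 6 The Numbers That Are Limits

The bounds of Section 5 are exact.

**Theorem 2.** *A real $\alpha\in[0,1]$ is the patient limit of a one-agent sentence with exponential curves iff it is computable in nondeterministic linear space. The single curve $2^{-t}$ suffices.*

**Theorem 3.** *A real $\alpha\in[0,1]$ is the patient limit of a sentence with exponential and hyperbolic curves iff it is elementary. Two agents and the single curve $2^{-t}$ suffice.*

In both constructions, an agent stores reals as waiting times and a formula audits her arithmetic. The difficulty is that a small error costs her only a small amount, so she may profit from computing the wrong number. We make falsifying the $n$-th approximation cost at least $10^{-n-5}$, whatever the number being computed. We then reduce her gain below this cost.

From now on the only curve is $2^{-t}$, and we write $\mathbf U_\lambda$ for its until.

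### 6.1 Delays and Certificates

A *delay* named $x$ is a position with a self-loop, labeled by a proposition $x$ that does not label its other neighbors. A visit of $i\ge1$ steps has *duration* $i\Delta$. Every nonnegative real is within $\Delta$ of a duration. Put

$$[x]\theta:=\neg x\,\mathbf U\,(x\wedge\theta),\qquad\langle x\rangle\theta:=[x]\big(x\,\mathbf U_\lambda(\neg x\wedge\theta)\big).$$

The first formula evaluates $\theta$ at the first time, from now on, when $x$ holds. Suppose the next visit to a delay $x$ starts now or later and has finite duration $t$. Then $\langle x\rangle\theta$ equals $2^{-t}$ times the value of $\theta$ just after that visit.

A *quantified path formula* may also use $\exists p$, which takes the supremum over all sets of times at which a fresh proposition $p$ holds. When the play is clear, we identify a formula with its value.

**Definition 4.** A *certificate* for $\tau\in(0,1)$ is a one-agent CGS with quantified path formulas $A$ and $C$ such that, for every $\Delta>0$:

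- **(C1)** every play has $A\le\frac12$;
- **(C2)** for every $n\ge1$, every play with $A\ge\frac12-10^{-n-5}$ has $C\le2^{-\tau}+3\cdot10^{-n}$;
- **(C3)** some play has $A\ge\frac12-11\Delta$ and $C\ge2^{-\tau}-\Delta$.

**Lemma 3.** *Let $\alpha\in(0,1)$ be irrational. There is a Möbius map $H$ with rational coefficients such that $\tau=-\log_2H(\alpha)$ lies in $(0,1)$ and the following holds. Any certificate for $\tau$ yields a one-agent CGS and a quantified path formula whose supremum over plays tends to $\alpha$. No quantifiers are added to those of $A$ and $C$. For rational $\alpha\in[0,1]$, the conclusion holds without a certificate and without quantifiers.*

*Proof.* For $u,w\in[0,1]$, define

$$\mathrm{bal}(u,w):=\max_{0\le y\le1}\min\big(yu,\,1-y(1-w)\big)=\frac{u}{\max(1,\,1+u-w)}.$$

This function is non-decreasing and 1-Lipschitz for the maximum norm.

*Realizing terms.* Consider a term built from $\mathrm{bal}$, 0, 1, $A$ and $C$. Label the initial position of the certificate by $\mathit{start}$. In front of it, put a chain with one fresh delay for each occurrence of $\mathrm{bal}$, outer occurrences first.

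Translate an occurrence with delay $x$ and translated arguments $\theta_1,\theta_2$ into $\langle x\rangle\theta_1\wedge\neg\langle x\rangle\neg\theta_2$. Translate the leaves into $\bot$, $\top$, $[\mathit{start}]A$ and $[\mathit{start}]C$. Conjoin $\mathbf F\,\mathit{start}$ to the result.

Each delay chooses its own $y$ from $\{\lambda^i:i\ge1\}$, which is $\Delta$-dense in $[0,1]$. Fix the play from $\mathit{start}$ on. By monotonicity, the supremum over the new durations equals the value of the term, up to an error of $\Delta$ per occurrence of $\mathrm{bal}$.

*Contractions.* The maps

$$L(u)=\mathrm{bal}(u,0)=\frac u{1+u},\qquad R(u)=\mathrm{bal}(1,u)=\frac1{2-u}$$

are increasing 1-Lipschitz bijections from $[0,1]$ onto $[0,\frac12]$ and $[\frac12,1]$. Their inverses decrease the denominator of a rational in $(0,1)$. So every rational in $[0,1]$ is the value of a term without $A$ or $C$. Using a one-position CGS in place of the certificate settles the rational case.

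Applying the inverses repeatedly to an irrational gives an infinite expansion over $\{L,R\}$. Both letters occur infinitely often, since $L^j[0,1]$ shrinks to 0 and $R^j[0,1]$ shrinks to 1. So the factor $LR$ occurs infinitely often. The map $LR(u)=1/(3-u)$ is $\frac14$-Lipschitz and has range $[\frac13,\frac12]$.

We can therefore write $\alpha=h(\alpha')$, where $h$ is a composition of $L$ and $R$ and $\alpha'\in(\frac13,\frac12)$. Define the irrational $c\in(0,\frac12)$ by

$$\alpha'=\frac1{3-2c}=\mathrm{bal}(\tfrac12,c).$$

Cut the expansion of $c$ just before a sufficiently late $R$. This gives $c=g(\beta)$, where $\beta\in(\frac12,1)$ and $g$ is a $10^{-7}$-Lipschitz composition of $L$ and $R$. Let $H$ be the resulting map from $\alpha$ to $\beta$, so that $\beta=2^{-\tau}$. We use the term

$$h\big(\mathrm{bal}(A,g(C))\big).$$

*Cheating does not pay.* Take any play, and write $A=\frac12-\varepsilon$, where $0\le\varepsilon\le\frac12$ by (C1). We claim that $C\le\beta+10^7\varepsilon$. This is trivial if $\varepsilon>10^{-6}$. Otherwise apply (C2) with the largest $n$ such that $\varepsilon\le10^{-n-5}$, or with all $n$ if $\varepsilon=0$.

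It follows that $g(C)\le c+\varepsilon$, and hence

$$\mathrm{bal}(A,g(C))\le\frac{\frac12-\varepsilon}{\frac32-c-2\varepsilon}\le\alpha'.$$

The last inequality holds because $\alpha'(\frac32-c)=\frac12$ and $2\alpha'\le1$. So the term is at most $\alpha$ on every play. By monotonicity and continuity, it tends to $\alpha$ on the plays given by (C3). ∎

Rational operations and logarithms near a fixed point of their domain can be evaluated to $n$ digits in space $O(n)$, using fixed-point arithmetic and power series. So if $\alpha$ belongs to either class of Definition 3, then so does $\tau$. By computing an extra digit, subtracting the error bound and rounding down (but not below 0), we may assume that the machine for $\tau$ outputs a fraction $\tau_n=0.d_1\dots d_n$ with

$$\tau-2\cdot10^{-n}\le\tau_n\le\tau.\tag{5}$$

### 6.2 Auditing Arithmetic

A *program* is a finite directed graph with an initial vertex, no dead ends, and a finite nonempty set of registers. Each vertex carries finitely many *constraints*

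$$\xi=(d+\zeta)/b,\qquad b\in\{1,5,10\},\quad d\in\{0,\dots,b-1\}.$$

Here $\xi$ is the current value $x$ or the next value $x'$ of a register, and $\zeta$ is another such value or 0.

A *$\delta$-run* is an infinite path from the initial vertex, with register values in $[0,1+\delta]$ at each step, such that every constraint holds up to $\delta$. Its steps are called *cells*. A 0-run is *exact*.

**Lemma 4.** *From a program one can construct a one-agent CGS and a path formula $\mathrm{Aud}$ with the following properties, for every $\Delta$.*

1. *Every play has $\mathrm{Aud}\le\frac12$.*
2. *If $\mathrm{Aud}\ge\frac12-\varepsilon$ with $\varepsilon\le\frac14$, then the play describes a $200\varepsilon$-run, with durations as register values.*
3. *For every exact run, some play follows the same path, has durations within $\Delta$ of the register values, and has $\mathrm{Aud}\ge\frac12-11\Delta$.*

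*Proof.* A *test* is an equation $z_1+\dots+z_l=1$ in distinct nonnegative variables of the current and next cells. We first reduce the program to tests, using fresh auxiliary variables in the current cell.

At each vertex, every register $x$ gets a test $x+\bar x=1$. A constraint $\xi=(d+\zeta)/b$ gets variables $u_1,\dots,u_b,w_1,\dots,w_b$ and the equations

$$u_i=u_1,\qquad w_i=w_1,\qquad\sum_i u_i=1,\qquad\sum_i w_i=\zeta,\qquad\xi=w_1+u_1+\dots+u_d .$$

An equation $S=S'$ between sums of variables, possibly empty, becomes the two tests $S+z=1$ and $S'+z=1$ with $z$ fresh. No test has more than 11 summands.

An exact run extends to a nonnegative exact solution of the tests. Conversely, suppose all tests hold up to $4\varepsilon$. Then registers are at most $1+4\varepsilon$, and the equations hold up to $8\varepsilon$. Hence $|w_1-\zeta/b|\le8\varepsilon$ and $|u_i-1/b|\le16\varepsilon$. Each constraint therefore holds up to $160\varepsilon$.

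In the CGS, replace each vertex $q$ by a *header* position labeled $q$ and $\mathit{cell}$. After it comes one delay for each register and auxiliary variable, in a fixed order. The last delay leads to the headers of the successors of $q$.

List the variables of a test in temporal order, with $z_1,\dots,z_j$ in the current cell. At a header, the formula

$$E=\mathbf X\langle z_1\rangle\cdots\langle z_j\rangle[\mathit{cell}]\langle z_{j+1}\rangle\cdots\langle z_l\rangle\top$$

has value $2^{-S}$, where $S$ is the sum of the durations. So $E\wedge\neg E$ has value $\frac12-|2^{-S}-\frac12|$. Put

$$\mathrm{Aud}=\mathbf{GF}\,\mathit{cell}\ \wedge\ \mathbf G\bigwedge_q\Big(q\to\bigwedge_{\text{tests of }q}(E\wedge\neg E)\Big).$$

Item 1 holds because the initial vertex has a test. For item 2, the first conjunct makes all durations finite, and $|2^{-S}-\frac12|\le\varepsilon\le\frac14$ implies $|S-1|\le4\varepsilon$. For item 3, round each variable separately to a duration. Then $|S-1|\le11\Delta$ for every test. ∎

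Our programs have an output register $z$ and some vertices flagged $\mathit{out}$. To output $0.d_1\dots d_n$, a program uses $n$ consecutive cells with constraints

$$z'=d_n/10,\quad z'=(d_{n-1}+z)/10,\quad\dots,\quad z'=(d_1+z)/10,$$

followed by an $\mathit{out}$ cell. In a $\delta$-run, the value of $z$ in that cell is within $2\delta$ of $0.d_1\dots d_n$. The flag labels the header, and we always take

$$C=\mathbf G(\mathit{out}\to\langle z\rangle\top).$$

Its value is the infimum of $2^{-z}$ over the $\mathit{out}$ cells.

### 6.3 Linear Space

**Lemma 5.** *If $\tau\in(0,1)$ is computable in nondeterministic linear space, it has a certificate without quantifiers.*

*Proof.* By tape compression, we obtain a nondeterministic machine that works in stages $n=1,2,\dots$ and has exactly $n$ tape squares in stage $n$. It moves in full sweeps of alternating direction, with the simulated head marked on the tape. In stage $n$ it simulates the machine for $\tau$ on $1^n$. If that machine accepts, a last sweep reads the digits of $\tau_n$, least significant first, and erases the tape. A blank square is then appended. Rejecting computations enter a loop without output.

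We may take the tape alphabet to be $\{2,4\}^K$, with blank $(2,\dots,2)$. Code a word over $\{2,4\}$ by a number: the empty word has code 0, and

$$\mathrm{code}(dw)=(d+\mathrm{code}(w))/5 .$$

The codes of the empty word, of words starting with 2, and of words starting with 4 lie in

$$\{0\},\qquad[\tfrac25,\tfrac35],\qquad[\tfrac45,1],\tag{6}$$

respectively. These sets are at distance at least $\frac15$ from each other.

The program keeps the machine state in its vertex and guesses the letters read. For each of the $K$ tracks, a *source* register $x$ holds the unread part and a *target* register $y$ holds the rewritten part. All tracks are updated in the same cell.

- The initial cell has $x'=2/5$ and $y'=0$.
- A cell that reads $d$ and writes $e$ has $x=(d+x')/5$ and $y'=(e+y)/5$.
- A cell that ends a sweep has $x=0$, $x'=0$ and $y'=y$. Source and target then exchange roles.

The last sweep of a stage also feeds the digits to $z$. The cell ending it is flagged $\mathit{out}$ and appends a blank, using $y'=(2+y)/5$ instead of $y'=y$.

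*Claim. For $\delta=10^{-n-2}$, every $\delta$-run follows a genuine computation up to and including its $n$-th $\mathit{out}$ cell.*

We argue by induction along the run, comparing each register with the code of the word it should hold. The target starts a sweep with error at most $\delta$. A write changes an error $e$ to at most $e/5+\delta$, so the target's error stays at most $2\delta$. Hence the source starts every sweep with error at most $3\delta$, however many sweeps came before.

A correct read changes an error $e$ to at most $5e+5\delta$. A sweep has at most $n$ reads, so the source's error is at most $5^{n+1}\delta\le\frac1{40}$. The constraint for the next guess puts $x$ within $2\delta$ of the corresponding set in (6). Since $\frac1{40}+2\delta<\frac15$, the true code lies in the same set, and the guess is correct. This proves the claim.

Let $A=\mathrm{Aud}\wedge\mathbf{GF}\,\mathit{out}$. Then (C1) holds by Lemma 4. A play with $A\ge\frac12-10^{-n-5}$ describes a $10^{-n-2}$-run with infinitely many outputs. By the claim and (5), its $n$-th output has $z\ge\tau-3\cdot10^{-n}$, which gives (C2).

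Finally, a computation that completes every stage gives an exact run with all outputs at most $\tau$. Item 3 of Lemma 4 gives (C3). ∎

*Proof of Theorem 2.* One direction is Proposition 2. The other follows from Lemmas 3 and 5. ∎

In particular, $1/e$, $\pi/4$ and every algebraic number in $[0,1]$ are limits as $\lambda\to1$ of optimal values of discounted LTL formulas on finite graphs.

### 6.4 Elementary Time

The next lemma is proved in Appendix A.

**Lemma 6.** *Every elementary $\tau\in(0,1)$ has a certificate.*

*Proof of Theorem 3.* Limits are elementary by Theorem 1. Conversely, let $\alpha$ be elementary. Lemmas 3 and 6 give a CGS with one agent $a$ and a quantified path formula $\theta$ whose supremum over plays tends to $\alpha$.

Add an agent $a'$ and an absorbing position labeled $\mathit{halt}$. At each step, $a'$ either lets the play continue or sends it to $\mathit{halt}$. Obtain $\theta'$ from $\theta$ by replacing each $\exists p$ with $\exists s_p$, and each occurrence of a quantified $p$ with $(a',s_p)\mathbf X\,\mathit{halt}$. Consider the sentence

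$$\exists s\,(a,s)\,\exists s'\,(a',s')\,(\mathbf G\neg\mathit{halt}\wedge\theta').$$

The first conjunct restricts the outcome to plays of the original CGS, and all such plays are possible. Along the outcome, $s_p$ codes the set of times at which it would halt. Under perfect recall every set of times is coded. So this sentence has the same value as the supremum of $\theta$, for every $\Delta$. ∎

### 6.5 Model Checking the Limit

**Theorem 4.** *Given a CGS, a sentence with exponential and hyperbolic curves, and a rational $\vartheta$, deciding whether $\mathrm{val}^*\ge\vartheta$ is $\Pi^0_1$-complete. Hardness holds for one-agent sentences, the single curve $2^{-t}$, and $\vartheta=\frac12$.*

*Proof.* By Theorem 1, the inequality $\mathrm{val}^*<\vartheta$ is semi-decidable, so the problem is in $\Pi^0_1$.

For hardness, take a Turing machine $\mathcal M$. Use the construction of Lemma 5, where stage $n$ simulates $n$ steps of $\mathcal M$ on the empty input. It rejects if $\mathcal M$ has halted and outputs zeros otherwise. Consider $\exists s\,(a,s)A$.

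If $\mathcal M$ never halts, then $\frac12-11\Delta\le\mathrm{val}(\Delta)\le\frac12$, so $\mathrm{val}^*=\frac12$. If $\mathcal M$ halts within $n$ steps, no genuine computation has $n$ outputs. By Lemma 4 and the claim in Lemma 5, no play has $A\ge\frac12-10^{-n-5}$, for any $\Delta$. Hence $\mathrm{val}^*<\frac12$. ∎

## 7 Conclusion and Discussion

With continuous discount curves, every sentence of $\mathrm{SL}^{disc}[\mathcal D]$ has a well-defined value for patient agents. Unlike the limit values of finite stochastic games with rational data, these values need not be algebraic. For exponential curves they are described exactly by computational resources: nondeterministic linear space for one-agent sentences, and elementary time for the full logic.

Several questions remain. We have not determined the limits of zero-sum sentences $\exists s\,\forall s'\,(a,s)(a',s')\psi$, which lie between our two classes. For general sentences we do not know the true rate of convergence, since the proof of Theorem 1 gives only a very slow one. It would also be interesting to know whether convergence survives randomized strategies or stochastic transitions.

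## A Certificates for Elementary Reals

*Proof of Lemma 6.*

**The program.** Cells are grouped into *rows*, and rows into *stages*. The program chooses the lengths freely and records the boundaries in its vertices. The cells in the last row of a stage carry freely chosen digits, which are fed to $z$. The first cell of the next stage is flagged $\mathit{out}$.

Let $\mathrm{ad}(i)\ge0$ be the offset of cell $i$ in its row. Two registers record it. The first cell of a row has $x=0$ and $y=5/10$. Within a row, $x'=(4+x)/5$ and $y'=y/5$. An exact run therefore has

$$x_i=1-5^{-\mathrm{ad}(i)},\qquad y_i=\tfrac12\,5^{-\mathrm{ad}(i)}.$$

Both updates are contractions, so in a $\delta$-run these equations hold up to $2\delta$.

**Comparing offsets.** Quantified path formulas can express MSO over the sequence of cells. A set is a proposition restricted to headers, and an individual variable is a proposition true at exactly one header. These restrictions, as well as order, membership and vertex labels, are expressed by undiscounted formulas and so have value 0 or 1.

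Define $\mathrm{Le}(i,j)$ by cases on the order of $i$ and $j$. It is $[i]\langle x\rangle[j]\langle y\rangle\top$ if $i<j$, it is $[j]\langle y\rangle[i]\langle x\rangle\top$ if $j<i$, and it is $\top$ if $i=j$. For $i\ne j$ its value is $2^{-(x_i+y_j)}$. Its intended meaning is $\mathrm{ad}(i)\le\mathrm{ad}(j)$.

Say that an instance of a formula has *margin* $\gamma\le\frac12$ if its value is at least $\frac12+\gamma$ when its intended meaning is true, and at most $\frac12-\gamma$ when it is false. Negative $\gamma$ is allowed. A common margin is preserved by Boolean connectives and by quantifiers with Boolean guards.

In an exact run,

$$x_i+y_j-1=\tfrac12\,5^{-\mathrm{ad}(j)}-5^{-\mathrm{ad}(i)}.$$

This is negative iff $\mathrm{ad}(i)\le\mathrm{ad}(j)$, and its absolute value is at least $0.3\cdot5^{-\min(\mathrm{ad}(i),\mathrm{ad}(j))}$. Two facts follow.

- **(M1)** On a play obtained by rounding an exact run, every instance of $\mathrm{Le}$ has margin $-2\Delta$.
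- **(M2)** On a play describing a $10^{-n-2}$-run, $\mathrm{Le}(i,j)$ has margin $5^{-n}/16$ whenever one of the two offsets is at most $n$.

For (M2), the error in $x_i+y_j$ is at most $4\cdot10^{-n-2}$. So $x_i+y_j-1$ keeps its sign and has absolute value at least $5^{-n}/4$. Now use $2^t-1\ge1-2^{-t}\ge t/2$ for $t\in[0,1]$.

We express equality of offsets by $\mathrm{Le}(i,j)\wedge\mathrm{Le}(j,i)$.

**Row lengths.** The formula $\mathrm{Shape}$ says that the first row has one cell. It also says the following for any two consecutive rows, with last cells $i<j$. If they lie in the same stage, then $\mathrm{ad}(i)=\mathrm{ad}(j)$. Otherwise the second row has at least two cells and $\mathrm{ad}(i)=\mathrm{ad}(j-1)$. Its intended meaning is that all rows of stage $n$ have length $n$.

**Long distances.** Put $N_0=n$ and $N_{l+1}=N_l2^{N_l}$. We define formulas $D_l(i,j)$, independent of $n$, that mean $j=i+N_l$ inside a stage whose rows have length $n$. All their quantifiers are restricted to that stage.

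The formula $D_0(i,j)$ says that $j$ is the first cell after $i$ with the same offset. The formula $D_{l+1}(i,j)$ says that $i<j$ and that there are sets $S$ and $B$ with two properties.

- $S$ has minimum $i$ and maximum $j$, and its consecutive elements satisfy $D_l$. Thus it cuts $[i,j)$ into blocks of length $N_l$.
- Read through $B$ as binary numbers, these blocks are $0,1,\dots,2^{N_l}-1$.

The second property is expressed as follows. The first block is all zeros, and the last block is the only one that is all ones. Outside the last block, a bit differs from the bit $N_l$ cells later iff all lower bits of its own block are ones.

**The computation.** Take a deterministic one-tape machine that, on input $1^n$, halts with the digits of $\tau_n$ in its first $n$ squares, least significant first. Since $\tau$ is elementary, there is $k$ such that it uses fewer than $N_k$ squares for every $n\ge1$.

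Let $\theta$ say that there are sets labeling an initial segment of the stage by a sequence of configurations of length $N_k$, such that:

- the first configuration is initial, with its input occupying exactly the first row;
- each later configuration follows from the previous one, which is checked locally with $D_k$;
- the last configuration is halting;
- each cell in the row where the last configuration begins holds the digit carried by the cell of the same offset in the last row of the stage.

Since $n$ divides $N_k$, every configuration begins at the start of a row. So, on a stage with rows of length $n$, $\theta$ implies that the last row outputs $\tau_n$. Conversely, $\theta$ is true if the last row does so and the stage has enough rows. Let $\mathrm{Comp}$ say that $\theta$ holds in every stage, and put

$$A=\mathrm{Aud}\wedge\mathbf{GF}\,\mathit{out}\wedge\mathrm{Shape}\wedge\mathrm{Comp}.$$

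**Verification.** Condition (C1) follows from Lemma 4.

For (C3), take an exact run in which stage $n$ has sufficiently many rows of length $n$ and outputs $\tau_n$. Round it as in Lemma 4. By (M1), $\mathrm{Shape}$ and $\mathrm{Comp}$ have value at least $\frac12-2\Delta$, so $A\ge\frac12-11\Delta$. Every output is at most $\tau+\Delta$, so $C\ge2^{-\tau}-\Delta$.

For (C2), suppose $A\ge\frac12-10^{-n-5}$. The play describes a $10^{-n-2}$-run with infinitely many stages, all finite. Note that $5^{-n}/16>10^{-n-5}$.

Suppose some row in the first $n$ stages has the wrong length, and take the first such row. It violates either a Boolean condition of $\mathrm{Shape}$ or a comparison involving an offset below $n$. By (M2), $\mathrm{Shape}\le\frac12-5^{-n}/16$, a contradiction.

So all offsets in stage $n$ are below $n$, and $\theta$ has margin $5^{-n}/16$ on that stage. Its value there is at least $A$, so it is true. The stage therefore outputs the digits of $\tau_n$. By (5), the following $\mathit{out}$ cell has $z\ge\tau-3\cdot10^{-n}$, which gives (C2). ∎
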